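# Locating the Clusters of a Markov-Gaussian System Before Its Taps Can Be Identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many adaptive filters for block-sparse systems first locate the active regions and then estimate them. We determine how many output samples the first step requires under the Markov-Gaussian model of Jiang and Gu, with $L$ taps, mean cluster length $B$, and fixed sparsity and signal-to-noise ratio. Estimating the taps takes at least order $L$ samples. Locating the clusters takes order $L/\sqrt B$ samples with white input, and order $L/B$ with the best input. For white input on a tapped delay line, we find the exact asymptotic Bayes error from $M=o(L)$ samples, without the independence assumption. At the critical scale it equals the error of smoothing a telegraph signal in white noise. Above that scale, each cluster edge costs $8\ln2\,(V/M)^2$ misclassified taps, where $V$ is the normalized output power. A chirp lowers this cost from order $(L/M)^2$ to order $L/M$, and no input does better in order.

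## 1 Introduction

A long echo path typically consists of a few dispersive regions separated by flat delays. Jiang and Gu [1] described such responses by a Markov-Gaussian (M-G) model, in which a two-state Markov chain selects the active taps and their amplitudes are independent centered Gaussian variables. They used it to analyze block-sparse LMS (BS-LMS), which attracts groups of taps to zero according to their energies.

Several earlier filters locate the regions explicitly before adapting on them [2–4]. One motivation given in [1] for BS-LMS is that this separate step may slow convergence. That raises a question about the model itself: *how long must the output be observed before any method can tell where the clusters are?*

The amplitudes have random signs, so they cannot be added coherently along a cluster. One might therefore expect to need about as many samples as there are nonzero taps. We show that a vanishing fraction of that number suffices, and we compute the optimal error for white input, including its constant. We also show that white input is far from optimal for this task: in order of magnitude, its edge error is the square of that of a chirp.

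Section 2 discusses earlier work, and Section 3 describes the estimators. Section 4 studies the observations for a fixed support. Section 5 treats two limit models, which lead to the main theorems in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2 Related Work

### 2.1 Recovery of Clustered Supports

Model-based compressive sensing recovers clustered vectors from a number of measurements at least proportional to the number of nonzero entries [5]. For unstructured supports of fixed density, even approximate support recovery needs a positive sampling rate [6]. Balakrishnan et al. [7] give nearly matching orders for locating one block from compressive measurements. Their block has positive entries, which add coherently.

### 2.2 Quadratic Statistics

The closest result we know is due to Ramesh, Murthy and Tyagi [8]. They observe $n$ vectors in $\mathbb R^d$ with a common support of size $k$, each through its own i.i.d. matrix with $m$ rows. For $(\log k)^2\le m<k/2$, they prove that exact support recovery needs $n=\Theta((k/m)^2\log(k(d-k)))$, and they attain this order with squared correlations.

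Our statistic for white input is a debiased form of theirs, and neighboring taps play the role of their repeated vectors. Here, however, there is one vector and one Toeplitz matrix, and the cluster borders are unknown. We also obtain exact constants and optimize over inputs. Quadratic statistics are classical for spread radar targets [9], and are known to detect or measure a regression signal from sublinear samples [10, 11].

### 2.3 Markov Smoothing and Chirps

Filtering and smoothing of a telegraph signal go back to Wonham [12] and Yao [13]. Label recovery in slowly mixing Gaussian hidden Markov models is studied in [14], and the Brownian change-point experiment is treated in [15]. In these models every location has its own observation. We prove that such models arise as limits when each observation mixes all the taps. Using a chirp to convert delay into frequency is the stretch technique of radar [16]. The new point here is its order-optimality among all inputs.

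## 3 Cluster Localization by Correlation Energies

### 3.1 Problem and Algorithm Description

Let $z_1,\dots,z_L$ be a stationary Markov chain on $\{0,1\}$ that stays at $0$ with probability $p_1$ and at $1$ with probability $p_2$, where $p_1,p_2\in[1/2,1)$. The sparsity and mean cluster length are
$$S=\frac{1-p_1}{2-p_1-p_2},\qquad B=\frac1{1-p_2}.$$
An *edge* is an index with $z_k\ne z_{k+1}$. Each index is an edge with probability $2S/B$.

The response is $s_k=z_kg_k$, with i.i.d. standard Gaussian $g_k$. We observe the input $x=(x_t)_{2-L\le t\le M}$ and $M\le L$ outputs
$$d_n=\sum_{k=1}^Ls_kx_{n-k+1}+v_n,\qquad n=1,\dots,M,$$
where the $v_n$ are i.i.d. $\mathcal N(0,\nu L)$. Thus the delay line is full when the record begins. For white input of unit power, the signal-to-noise ratio is $S/\nu$ and the output power is $V=(S+\nu)L$. The optimal localization error is
$$R=\inf_{\hat z(x,d)}\frac1L\sum_{k=1}^L\mathrm P\{\hat z_k\ne z_k\}.$$

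Write $a_k=(x_{n-k+1})_{n=1}^M$. For each of two inputs we define statistics $y_k$ and a length scale $h$. For **white input** and $M\geq2$,
$$y_k=\frac{(a_k^{\rm T}d)^2-\sum_nx_{n-k+1}^2d_n^2}{M(M-1)},\qquad h=\frac{2V^2}{M^2}.\tag{1}$$
The **chirp** is $x_t=\cos\psi_t$, where $\psi_t=\pi t/2+\pi t^2/(8L)$. With $c_k=(e^{i\psi_{n-k+1}})_{n=1}^M$, we use
$$y_k=\frac{|c_k^*d|^2-\nu LM}{2LM},\qquad h=\frac LM.\tag{2}$$

In both cases, set $y_k=z_k=0$ outside $1,\dots,L$, and define
$$Y(t)=\int_0^ty_{\lceil uh\rceil}\,du,\qquad \gamma=\frac Bh,\qquad \lambda_0=\frac{S}{(1-S)\gamma},\qquad\lambda_1=\frac1\gamma .$$
Tap $k$ sits at $t=(k-\frac12)/h$ and is classified by one of two rules.

**Smoothing rule (window $T$).** Starting from $\ln(\lambda_0/\lambda_1)$, solve
$$d\ell=f(\ell)\,du+dY,\qquad f(\ell)=\lambda_0e^{-\ell}-\lambda_1e^{\ell}+\lambda_0-\lambda_1-\tfrac12\tag{3}$$
over $[t-T,t]$, and call the final value $\ell^-$. Obtain $\ell^+$ in the same way from the increments of $Y$ on $[t,t+T]$, read from right to left. Output $1$ if $\ell^-+\ell^+>\ln(\lambda_0/\lambda_1)$, and $0$ otherwise.

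**Edge rule.** Put $T=\gamma^{1/4}$. Let $\alpha$ and $\beta$ be the indicators that the increment of $Y$ exceeds $T/2$ on $[t-2T,t-T]$ and on $[t+T,t+2T]$, respectively. Set
$$\Lambda(u)=\exp\{-(\beta-\alpha)(Y(t+u)-Y(t)-u/2)\}.$$
Output $\beta$ if $\int_{-T}^0\Lambda>\int_0^T\Lambda$, and $\alpha$ otherwise.

### 3.2 Relationship with BS-LMS

Run LMS from zero for $M$ steps with step size $\mu$. Its $k$th weight is $\mu\,a_k^{\rm T}d+O(\mu^2)$. To first order, the sum of (1) over a group is therefore a debiased, rescaled version of the squared group norm used by BS-LMS. Theorem 1 shows that these energies lose nothing asymptotically for localization.

## 4 The Observations for a General Support

### 4.1 Assumptions

Assumption 1 holds throughout. The other two are used only where stated.

1. The parameters $S\in(0,1)$ and $\nu>0$ are fixed, and $x,z,g,v$ are independent. The positive constants $c,C$ depend only on $S$ and $\nu$, and may change from line to line.
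2. The input is white: the $x_t$ are i.i.d., either standard Gaussian or uniform on $\{-1,1\}$.
3. As $L\to\infty$, we have $M/L\to0$, $B\to\infty$ and $B\ln L/L\to0$.

The last condition says that the number of clusters grows faster than $\ln L$.

### 4.2 Noise and Likelihood Ratios

Let $Z=\{k:z_k=1\}$ and $V_Z=|Z|+\nu L$. The noise in $Y$ is $N(t)=\int_0^t(y-z)_{\lceil uh\rceil}du$.

**Lemma 1.** *For (1) under Assumption 2, and for (2) with the chirp, every interval $I\subset\{1,\dots,L\}$ on which $z$ is constant satisfies*
$$\mathrm E\Big[\Big|\sum_{k\in I}(y_k-z_k)\Big|^{16}\,\Big|\,z\Big]\le C(h|I|)^8.$$
*For (1), this holds for all intervals.*

The next two lemmas use Assumptions 2 and 3 together with $\liminf\gamma>0$. These imply $M\to\infty$, $h\to\infty$ and $h/L\to0$.

**Lemma 2.** *Fix supports with $|Z|/L\to S$, and points with $t_L\to\infty$ and $L/h-t_L\to\infty$. Then $N(t_L+\cdot)-N(t_L)$ converges in law, uniformly on compact sets, to two-sided standard Brownian motion.*

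For the converse we use the normalized output $\tilde d=d/\sqrt{V_Z}$.

**Lemma 3.** *Fix sets $Z_0$ with $|Z_0|/L\to S$, and intervals $J$ disjoint from $Z_0$ with $|J|=O(h)$. For $A\subset J$, let $P_A$ be the law of $(x,\tilde d)$ when $Z=Z_0\cup A$.*

*(i) Uniformly in $A,A'\subset J$, $\ \mathrm{TV}(P_A,P_{A'})\le C\sqrt{|A\triangle A'|/h}+o(1)$.*

*(ii) Let $I_1,\dots,I_m\subset J$ be disjoint intervals, with $m$ fixed and $|I_i|/h\to\delta_i$. For $\theta\in\{0,1\}^m$ put $A_\theta=\bigcup_{\theta_i=1}I_i$. Under $P_\emptyset$, jointly in $\theta$,*
$$\ln\frac{dP_{A_\theta}}{dP_\emptyset}\Rightarrow\sum_i\theta_i(W_i-\delta_i/2),$$
*where the $W_i\sim\mathcal N(0,\delta_i)$ are independent.*

Appendices 8.1–8.3 prove these lemmas.

## 5 Two Limit Models

The limits in Lemma 3 are log-likelihood ratios for the observation $dY=\zeta\,dt+dW$, where $W$ is Brownian motion and $\zeta$ takes values in $\{0,1\}$. We need this model under two priors. Both properties below follow from classical theory [12, 13, 15, 17], and Appendix 8.4 derives them.

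First, let $\zeta$ be the stationary telegraph process that leaves $0$ at rate $\lambda_0$ and leaves $1$ at rate $\lambda_1$. Let $\varphi$ be the probability density on $(0,\infty)$ proportional to
$$(1+u)\,u^{2\lambda_0-2\lambda_1-2}\,e^{-2\lambda_0/u-2\lambda_1u},$$
and define
$$\Psi(\gamma)=(1-S)\iint\min\Big\{1,\frac{1-S}{S}uu'\Big\}\varphi(u)\varphi(u')\,du\,du'.\tag{4}$$
Let $\rho_T$ be the least expected misclassified length in $[0,T]$, given $\zeta(0)$, $\zeta(T)$ and $Y$ on that interval.

**Property 1** (*Telegraph signal*). *As $T\to\infty$, both $\rho_T/T$ and the error probability of the smoothing rule tend to $\Psi(\gamma)$. Moreover, $\Psi(\gamma)\to\min\{S,1-S\}$ as $\gamma\to0$.*

Second, let $\zeta(t)=1\{t>\tau\}$. Let $e(\tau)$ be the error probability at $t=0$ of the edge rule with $\alpha=0$, $\beta=1$ and $T=\infty$. Let $\rho'_T$ be the least expected misclassified length when $\tau$ is uniform on $[0,T]$.

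**Property 2** (*Single edge*). $\displaystyle\int_{\mathbb R}e(\tau)\,d\tau=\lim_{T\to\infty}\rho'_T=4\ln2.$

## 6 Localization Performance for Markov-Gaussian Systems

### 6.1 Exact Error with White Input

**Theorem 1.** *Under Assumptions 1–3, let $\gamma=BM^2/(2V^2)$.*

*(a) If $\gamma\to\gamma_0\in(0,\infty)$, then $R\to\Psi(\gamma_0)$. The smoothing rule with the rates for $\gamma_0$ attains this value as $L\to\infty$ and then $T\to\infty$.*

*(b) If $\gamma\to\infty$, then*
$$R=(1+o(1))\,\frac{8S\ln2}{\gamma}=(1+o(1))\,\frac{2S}{B}\cdot8\ln2\,\Big(\frac VM\Big)^2,$$
*and the edge rule attains this value.*

*(c) If $\gamma\to0$, then $R\to\min\{S,1-S\}$, the error of guessing without data.*

See Appendices 8.5 and 8.6 for the proof.

**Remark 1.** Let $K=SL$ be the mean number of nonzero taps. Suppose that $\delta K$ misclassified taps are allowed, where $\delta\to0$ and $\delta B\to\infty$. By (b), the necessary and sufficient record length is
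$$M=(1+o(1))\,4\sqrt{\ln2}\;\frac{K\,(1+1/\mathrm{SNR})}{\sqrt{\delta B}}.$$

### 6.2 Order-Optimality of the Chirp

Call a deterministic or random input *admissible* if $\mathrm E\sum_tx_t^2\le L+M-1$. White input and the chirp are both admissible.

**Theorem 2.** *Let $L\ge4$, $1\le M\le L$ and $B\le L$. Every admissible input has*
$$R\ge c\min\Big\{1,\frac L{MB}\Big\},$$
*and the chirp has $R\le C\min\{1,L/(MB)\}$.*

See Appendices 8.5 and 8.7 for the proof.

**Corollary 1.** *Under Assumptions 1 and 3:*

1. *White input gives $R\to0$ if and only if $M\sqrt B/L\to\infty$.*
2. *Some admissible input gives $R\to0$ if and only if $MB/L\to\infty$.*
3. *Every input and every estimator satisfy $\mathrm E\|\hat s-s\|^2/\mathrm E\|s\|^2\ge1-M/(SL)\to1$.*

*Proof.* The first two claims follow from the theorems along subsequences, since $\Psi>0$. For the third, condition on $x$ and $z$. The matrix $(a_k)_{k\in Z}$ has a null space of dimension at least $|Z|-M$. The component of $s$ in that space is standard Gaussian and independent of $d$. ∎

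For example, when $B=\sqrt L$, the three sample scales are $L^{3/4}$, $L^{1/2}$ and $L$.

## 7 Conclusion

The clusters of an M-G system can be located while every estimate of the response is still asymptotically no better than zero. With white input, correlation energies attain the exact Bayes error. A chirp reduces the required record from order $L/\sqrt B$ to the order of the number of clusters, which is optimal. The best constant over all inputs, and its dependence on $S$ and $\nu$, remain undetermined.

## 8 Appendix

### 8.1 Moments of the Input Matrices

For $A\subset\{1,\dots,L\}$, let $D_A=\sum_{k\in A}(a_ka_k^{\rm T}-\mathrm{Id})$, and let $H_A$ be $D_A$ with its diagonal set to zero. Given $(x,z)$, the vector $\tilde d$ is centered Gaussian with covariance
$$\Gamma_Z=\mathrm{Id}+D_Z/V_Z\ \succeq\ \frac{\nu}{1+\nu}\,\mathrm{Id}.\tag{5}$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm.

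**Lemma 4.** *Under Assumption 2,*
$$\mathrm E\langle H_A,H_{A'}\rangle=M(M-1)|A\cap A'|,\qquad \mathrm E\|D_A-H_A\|_F^2\le2M|A|.$$
*Each of $\mathrm{Var}\langle H_A,H_{A'}\rangle$, $\mathrm E\|D_{A'}H_A\|_F^2$ and $\mathrm E\|H_{A'}H_A\|_F^2$ is at most $60LM^3|A|$.*

*Proof.* For $n\ne n'$, we have $\mathrm E\,x_{n-k+1}x_{n'-k+1}x_{n-l+1}x_{n'-l+1}=1\{k=l\}$. Each diagonal entry of $D_A$ is a sum of $|A|$ independent centered variables of variance at most $2$. This gives the displayed claims.

Now take Gaussian input. Each remaining second moment is a sum, over four row indices and four tap indices, of expected products of four factors of the form $x_{n-k+1}x_{n'-k+1}-1\{n=n'\}$. By Wick's formula, such an expectation counts the pairings of the eight variables that match equal subscripts and never pair within a factor. There are 60 candidate pairings. Each links the factors into one cycle of length four or two cycles of length two. Given the row indices, one tap index in a cycle determines the others.

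A cycle of length four therefore contributes at most $M^4|A|\le LM^3|A|$.

Two cycles of length two leave at most $L|A|$ choices of taps. They also force the lags $n-n'$ of linked factors to agree, up to a sign fixed by the pairing. For the two matrix products, the lags are $n_1-n_2,\ n_2-n_3,\ n_3-n_4,\ n_4-n_1$. The constraint is then a nontrivial linear equation, which has at most $M^3$ solutions. For $\langle H_A,H_{A'}\rangle^2$, the lags are $n_1-n_2$ twice and $n_3-n_4$ twice. The same count applies, except to the pairings that stay within each copy of the inner product. Those sum to the squared mean.

For binary input, $D_A=H_A$ and the mean of $\langle H_A,H_{A'}\rangle$ is unchanged. Every monomial has expectation between zero and its Gaussian value, so the bounds persist. ∎

**Lemma 5.** *Suppose Assumptions 2 and 3 hold, $\liminf\gamma>0$ and $|Z|/L\to S$. Let $I_1,\dots,I_m$ be disjoint intervals with $|I_i|/h\to\delta_i$, and put $G_i=H_{I_i}/V$. Then, in probability,*
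$$\langle G_i,G_j\rangle\to2\delta_i1\{i=j\},\qquad\|G_i\|_{\rm op}\to0,\qquad\|\Gamma_Z^{\pm1/2}G_i\Gamma_Z^{\pm1/2}-G_i\|_F\to0.$$
*If $\xi\sim\mathcal N(0,\mathrm{Id})$ is independent of $x$, the variables $\frac12\xi^{\rm T}G_i\xi$ converge jointly to independent $\mathcal N(0,\delta_i)$ variables.*

*Proof.* We have $LM^3h/V^4=O(M/L)\to0$. Lemma 4 thus gives the first limit, and also $\|G_i\|_{\rm op}^2\le\|G_i^2\|_F\to0$ and $\|(\Gamma_Z-\mathrm{Id})G_i\|_F\to0$.

By (5), any two eigenvalues $\sigma,\sigma'$ of $\Gamma_Z$ satisfy $|(\sigma\sigma')^{\pm1/2}-1|\le C(|\sigma-1|+|\sigma'-1|)$. Working in an eigenbasis of $\Gamma_Z$, we see that the third norm is at most $C\|(\Gamma_Z-\mathrm{Id})G_i\|_F$.

Finally, any fixed linear combination of the $G_i$ has zero trace, convergent Frobenius norm and vanishing operator norm. Diagonalize it and apply Lyapunov's central limit theorem conditionally on $x$. ∎

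### 8.2 Proofs of Lemmas 1 and 2

Given $z$, the sum in Lemma 1 is a polynomial of degree at most six in independent Gaussian or symmetric binary variables. By hypercontractivity [18], its $L^{16}$ norm is at most $15^3$ times its $L^2$ norm. It therefore suffices to bound its second moment by $Ch|I|$.

*White input.* Write $d=V_Z^{1/2}\Gamma_Z^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $x$. With $Q=\Gamma_Z^{1/2}H_I\Gamma_Z^{1/2}$,
$$M(M-1)\sum_{k\in I}(y_k-z_k)=\big[\langle H_I,H_Z\rangle-M(M-1)|I\cap Z|\big]+V_Z(\xi^{\rm T}Q\xi-\operatorname{tr}Q).\tag{6}$$
The bracket has second moment at most $60LM^3|I|$. Given $x$, the last term is centered, with variance
$$2V_Z^2\|Q\|_F^2\le2\|V_ZH_I+D_ZH_I\|_F^2 .$$
By Lemma 4, the mean of this bound is at most $CL^2M^2|I|$. Dividing by $M^2(M-1)^2$ proves Lemma 1 for (1).

For Lemma 2, divide (6) by $hM(M-1)\sim2V^2$ and take $I=I_i$ as in Lemma 5. The bracket then has second moment $O(M/L)$, and the last term equals $\frac12\xi^{\rm T}G_i\xi+o_P(1)$. Fractions of a tap contribute $O_P(h^{-1/2})$. So the finite-dimensional laws converge. Lemma 1 and Kolmogorov's criterion give tightness.

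*Chirp.* Expanding $\psi$ gives $|c_k^*c_l|^2=8LM\,F(k-l)$, where
$$F(j)=\frac1{8LM}\Big|\sum_{n=1}^Me^{2\pi inj/(8L)}\Big|^2.$$
This kernel sums to one over $-4L<j\le4L$, and $F(j)\le2h/j^2$ there for $j\neq0$. Its mass on $|j|\ge r$ is therefore at most $\min\{1,8h/r\}\le\sqrt{8h/r}$.

The Kusmin–Landau inequality [19] bounds an exponential sum by $\cot(\pi\vartheta/2)$ when its phase increments are monotone and lie in $[2\pi\vartheta,2\pi(1-\vartheta)]$. The phases $\psi_{n-k+1}+\psi_{n-l+1}$ satisfy this with $\vartheta=1/4$, so $|c_k^*\bar c_l|\le3$. Since $a_l=(c_l+\bar c_l)/2$, Cauchy–Schwarz gives
$$\mathrm E[y_k\mid z]=\sum_lz_lF(k-l)+O(M^{-1/2}).$$
If $z$ is constant on $I$, the total bias on $I$ is at most
$$C\sum_{r\le|I|}\sqrt{h/r}+C|I|M^{-1/2}\le C\sqrt{h|I|}.$$

Up to row and column phases, $(c_1,\dots,c_L)$ is a submatrix of the Fourier matrix of order $8L$. Hence the covariance of $d$ has operator norm at most $(8+\nu)L$, and
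$$\mathrm{Var}\Big(\sum_{k\in I}y_k\,\Big|\,z\Big)\le\frac{2(8+\nu)^2L^2}{(2LM)^2}\sum_{k,l\in I}|c_k^*c_l|^2\le Ch|I|.\qquad∎$$

### 8.3 Proof of Lemma 3

With $Z=Z_0\cup A$,
$$\Gamma_Z-\Gamma_{Z_0}-\frac{H_A}V=\frac{D_A-H_A}{V_Z}+\Big(\frac1{V_Z}-\frac1V\Big)H_A-\frac{|A|\,D_{Z_0}}{V_{Z_0}V_Z}.\tag{7}$$
By Lemma 4, the three terms have mean squared Frobenius norms $O(1/M)$, $o(1)$ and $O(h/L)$, uniformly in $A$. Consequently
$$\mathrm E\|\Gamma_{Z_0\cup A}-\Gamma_{Z_0\cup A'}\|_F^2\le4|A\triangle A'|/h+o(1).$$
The two Kullback–Leibler divergences between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ sum to $\frac12\operatorname{tr}[\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}(\Gamma'-\Gamma)]$. Under (5), this is at most $C\|\Gamma-\Gamma'\|_F^2$. Pinsker's inequality gives (i).

For (ii), put $G=\sum_i\theta_iG_i$ and $Q=\Gamma_{Z_0}^{-1/2}(\Gamma_{Z_0\cup A_\theta}-\Gamma_{Z_0})\Gamma_{Z_0}^{-1/2}$. By (5), (7) and Lemma 5, $\|Q-G\|_F\to0$ and $\|Q\|_{\rm op}\to0$ in probability. Under $P_\emptyset$ we have $\tilde d=\Gamma_{Z_0}^{1/2}\xi$, and the log-likelihood ratio is
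$$\tfrac12\xi^{\rm T}Q(\mathrm{Id}+Q)^{-1}\xi-\tfrac12\ln\det(\mathrm{Id}+Q).$$
Its mean given $x$ is $-\frac14\|Q\|_F^2(1+O(\|Q\|_{\rm op}))$, which tends to $-\frac12\sum_i\theta_i\delta_i$. Its centered part differs from $\frac12\xi^{\rm T}G\xi$ by a variable of conditional variance $\frac12\|Q(\mathrm{Id}+Q)^{-1}-G\|_F^2\to0$. Lemma 5 completes the proof. ∎

### 8.4 Proofs of Properties 1 and 2

*Property 1.* Equation (3) is Wonham's filter [12] written in log-odds. The telegraph process is reversible, and its past and future are independent given the present. The posterior odds at the center of the window are thus $e^{\ell^-+\ell^+}\lambda_1/\lambda_0$. So the smoothing rule is the Bayes rule for its window. By martingale convergence, its error tends to the Bayes error given the whole path.

In innovation form, $\ell$ is a diffusion with unit noise and drift $f(\ell)+e^\ell/(1+e^\ell)$. The stationary density of $u=e^\ell$ is therefore proportional to $(1+u)\varphi(u)$. Conditioning on the state being $0$ multiplies this by a constant times $1/(1+u)$, which gives $\varphi$. The Bayes error is $(1-S)\,\mathrm E[\min\{1,\text{odds}\}\mid\zeta(0)=0]$, and this is (4).

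Since $f'\le-2\sqrt{\lambda_0\lambda_1}$, two solutions of (3) driven by the same $Y$ approach each other exponentially fast. At distance one from a revealed endpoint, the log-odds are finite and have a fixed law. The effect of the endpoints on the posterior at $t$ therefore vanishes in probability as $t,T-t\to\infty$. Averaging over $t$ gives $\rho_T/T\to\Psi(\gamma)$.

Finally, let $r=S/(1-S)$. Then $\varphi(u)\propto(1+u)u^{-2}\exp\{(2/\gamma)[(r-1)\ln u-r/u-u]\}$. The bracket has derivative $(r-u)(1+u)/u^2$, so $\varphi$ concentrates at $r$ as $\gamma\to0$. This gives the last claim.

*Property 2.* The likelihood ratio of an edge at $u$ against an edge at $0$ is $\Lambda(u)$. With the edge at $0$, let $\Omega_-(t)=\int_{-t}^0\Lambda$ and $\Omega_+(t)=\int_0^t\Lambda$. These are independent copies of $\int_0^te^{W(u)-u/2}du$. A change of measure gives
$$\int e(\tau)\,d\tau=\mathrm E\min\{\Omega_-(\infty),\Omega_+(\infty)\},\qquad\rho'_T=\frac1T\int_0^T\mathrm E\min\{\Omega_-(t),\Omega_+(T-t)\}\,dt.$$
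The second quantity tends to the first by monotone convergence. Dufresne's identity [17] states that $2/\Omega_\pm(\infty)$ is standard exponential. The common value is therefore
$$\int_0^\infty\frac2u\cdot2e^{-u}(1-e^{-u})\,du=4\ln2.\qquad∎$$

### 8.5 Upper Bounds in Theorems 1 and 2

**Smoothing rule.** Since $f$ is decreasing, a uniform change of at most $\epsilon$ in the driving path changes the solution of (3) by at most $2\epsilon$. Thus $\ell^\pm$ are continuous functionals of $Y$.

Let $\gamma\to\gamma_0$, and take tap positions $t_L$ as in Lemma 2. Around $t_L$, the rescaled chain converges to the telegraph process. Also $\mathrm{Var}(|Z|/L)=O(B/L)\to0$, so by Lemma 2 the noise converges jointly to an independent Brownian motion. Ties have probability zero in the limit because, given $\zeta$, the variables $\ell^\pm$ are independent and have densities.

The error probability thus converges to that of the limit model. This covers all but $o(L)$ taps, so Property 1 gives $\limsup R\le\Psi(\gamma_0)$.

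**Edge rule at one tap.** Consider either input, with $\gamma\ge16$ and $B\le L$. In both uses $h\ge1$. A *jump* is a discontinuity of $u\mapsto z_{\lceil uh\rceil}$, including those created by the zero padding. Condition on $z$, and suppose that $[t-2T,t+2T]$ contains at most one jump, at $t+\tau$. Put $\tau=\infty$ if there is none. We claim
$$\mathrm P\{\text{error at }t\mid z\}\le C(1+\min\{|\tau|,T\})^{-8}.\tag{8}$$

By symmetry, assume that $\tau>0$ and that the true state at $t$ is $0$. On the window, Lemma 1 gives $\|N(u)-N(u')\|_{L^{16}}\le C|u-u'|^{1/2}$. Hence $\mathrm P\{\alpha\ne0\}\le CT^{-8}$. If $\alpha=\beta=0$, the output is correct, so only the case $\alpha=0$, $\beta=1$ remains.

Put $\tau'=\min\{\tau,T\}$ and
$$\Xi=\sup_{|u|\le T}\big(|N(t+u)-N(t+\tau')|-|u-\tau'|/4\big).$$
By Kolmogorov's continuity estimate, the largest of these noise increments over $|u-\tau'|\le r$ has $L^{16}$ norm at most $C\sqrt r$. A union bound over the radii $2^jr$ gives $\mathrm P\{\Xi>r\}\le Cr^{-8}$ for $r\ge1$. Moreover,
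$$e^{-\Xi-3|u-\tau'|/4}\le\Lambda(u)/\Lambda(\tau')\le e^{\Xi-|u-\tau'|/4}.\tag{9}$$
For $\tau'\ge1$, compare the integrals over $[-T,0]$ and $[\tau'-1,\tau']$. An error requires $4e^{\Xi-\tau'/4}\ge e^{-\Xi-3/4}$, and hence $\Xi\ge\tau'/8-2$. This proves (8).

**Summing over taps.** Given its past, the chain switches with probability at most $C/B$ at each step. A window inside the response therefore contains two or more jumps with probability at most $C(T/\gamma)^2=C\gamma^{-3/2}$. There are $O(Th)$ taps whose window meets an end, and no window meets both ends because $4Th<B\le L$. For these taps the probability is at most $CT/\gamma$.

Together with (8), this shows that windows with no jump or several jumps cause at most
$$C(L\gamma^{-3/2}+h)\tag{10}$$
expected errors. Charge every other error to the unique jump in its window. By (8), each jump receives expected charge at most $Ch$, given $z$. The mean number of jumps is at most $2SL/B+2$. Hence $R\le C/\gamma$.

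For the chirp, $\gamma=MB/L$. This proves the upper bound of Theorem 2, since the case $\gamma<16$ is trivial.

**The constant in Theorem 1(b).** Here (10) is $o(L/\gamma)$. Choose $\epsilon_L\to0$ such that $||Z|/L-S|\le\epsilon_L$ with probability tending to one. The number of jumps has second moment $O((L/B)^2)$. By Cauchy–Schwarz, the exceptional supports contribute $o(L/\gamma)$ errors. Jumps within $3T$ of an end have mean number $O(1)$, so they are negligible too.

Take any sequence of the remaining supports and charged taps whose offsets converge to some $\tau\ne0$. The values $\alpha,\beta$ are correct with probability tending to one. Lemma 2 gives convergence of $\Lambda$ on compact sets, while (9) and the tightness of $\Xi$ control the tails of its integrals. The two limiting integrals are almost surely unequal. Hence the error probability tends to $e(\tau)$.

The bound (8) dominates these probabilities by $C(1+|\tau|)^{-8}$. Write the sum over taps as $h$ times an integral and apply the reverse Fatou lemma. Uniformly over the remaining jumps, the charge is at most $h(\int e+o(1))$. Property 2 now gives $R\le(1+o(1))\,8S\ln2/\gamma$. ∎

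### 8.6 Lower Bounds in Theorem 1

We would like to reveal the support outside a short window. Done directly, this can reveal too much, because the output power can then disclose the number of active taps inside the window. We first remove this information by a chain-rule argument, in the spirit of [20].

Fix $T$, put $w=\lfloor Th\rfloor$ and $q=\lfloor L/w\rfloor$, and let $J_j=\{(j-1)w+1,\dots,jw\}$ for $j\le q$. In this subsection, $z_0$ denotes the stationary extension of the chain and does not belong to the response. Write $z^{(j)}$ for the restriction of $z$ to $J_j$.

In case (a), set $\chi_j=1$. In case (b), set $\chi_j=1\{z_{(j-1)w}\ne z_{jw}\}$. The mean $\bar\chi=\mathrm E\chi_j$ equals $1$ or $(2S+o(1))w/B$, respectively. In both cases $q\bar\chi/\ln L\to\infty$. For a $\sigma$-field $\mathcal G$, define
$$r_j(\mathcal G)=\mathrm E\Big[\chi_j\sum_{k\in J_j}\min_{i\in\{0,1\}}\mathrm P\{z_k=i\mid\mathcal G\}\Big].$$

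**Step 1: removing the total power.** Let $\mathcal G_j$ be generated by $x$, $\tilde d$, all boundary values $z_{iw}$, and $z^{(1)},\dots,z^{(j-1)}$. Since $d$ is a function of $(\tilde d,|Z|)$,
$$LR\ge\sum_jr_j(\mathcal G_j\vee\sigma(|Z|)).$$
Let $\mathcal I_j$ be the mutual information between $z^{(j)}$ and $|Z|$ given $\mathcal G_j$. The chain rule gives $\sum_j\mathcal I_j\le\ln(L+1)$. By Pinsker's inequality and Cauchy–Schwarz,
$$r_j(\mathcal G_j)-r_j(\mathcal G_j\vee\sigma(|Z|))\le w\sqrt{\bar\chi\,\mathcal I_j}.$$
These differences sum to at most $w\sqrt{q\bar\chi\ln(L+1)}=o(hq\bar\chi)$.

Now let $\mathcal G'_j$ be $\mathcal G_j$ enlarged by $Z_0=Z\setminus J_j$. More information cannot increase $r_j$, so
$$LR\ge\sum_jr_j(\mathcal G'_j)-o(hq\bar\chi).\tag{11}$$

**Step 2: one window.** Condition on $Z_0$ and on boundary values with $\chi_j=1$. Then $z^{(j)}$ is a Markov bridge, and the data have the laws $P_A$ of Lemma 3. Given its two boundary values, the part outside the window consists of two chains started at specified states. Hence $|Z_0|/L\to S$ in probability, uniformly in $j$ and in these values. It suffices to treat an arbitrary sequence of conditionings with $|Z_0|/L\to S$ and fixed boundary values.

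After rescaling by $h$, the bridge converges to the telegraph bridge on $[0,T]$ in case (a). In case (b) it converges to a single edge at a uniform location. In both cases its mean number of edges is bounded by a constant $C_T$, which may also depend on $\gamma_0$.

Split $J_j$ into $m$ nearly equal cells, and let $\theta_i$ be the state at the first tap of cell $i$. For $A=Z\cap J_j$ and large $L$, we have $\mathrm E|A\triangle A_\theta|\le C_Th/m$. The loss divided by $h$ is at most $T$. By Lemma 3(i), replacing $A$ by $A_\theta$ in both the data and the loss changes this normalized Bayes risk by at most $C_Tm^{-1/2}+o(1)$. The same holds in the limit model, where the total variation distance is at most $\|\zeta-\zeta'\|_{L^2}/2$.

Let $\pi_\theta$ be the prior of $\theta$, and let $\mathcal L_\theta=dP_{A_\theta}/dP_\emptyset$. The normalized Bayes risk after the replacement is
$$\sum_{i=1}^m\frac{|I_i|}h\,\mathrm E_\emptyset\min\Big\{\sum_{\theta:\theta_i=0}\pi_\theta\mathcal L_\theta,\ \sum_{\theta:\theta_i=1}\pi_\theta\mathcal L_\theta\Big\}.$$
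The prior converges. By Lemma 3(ii) and Fatou's lemma, the lower limit of this expression is at least its value in the discretized limit model.

Let $m\to\infty$ and average over the conditioning. Uniformly in $j$, the ratio $r_j(\mathcal G'_j)/(h\bar\chi)$ is at least $\rho_T-o(1)$ in case (a), and at least $\rho'_T-o(1)$ in case (b).

**Step 3: conclusion.** In case (a), (11) gives $\liminf R\ge\rho_T/T$. In case (b), $q\bar\chi\sim2SL/B$, so $\liminf\gamma R\ge2S\rho'_T$. Letting $T\to\infty$ and using Properties 1 and 2 proves (a) and (b).

For (c), fix $\gamma'>0$ and lengthen the record so that its parameter tends to $\gamma'$. The new length is still $o(L)$ because $B\to\infty$. More data cannot increase the error, so $\liminf R\ge\Psi(\gamma')$. Now let $\gamma'\to0$. A constant guess gives the matching upper bound. ∎

### 8.7 Lower Bound in Theorem 2

Let $w=\lfloor\min\{B,L/M,L/4\}\rfloor$, so that $w\ge\frac18\min\{B,L/M\}$. Fix $k$ with $w<k\le L-w$.

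For $k-w<i\le k+w$, let $\mathcal A_i$ be the event that $z_l=1\{l\ge i\}$ for all $|l-k|\le w$. These events are disjoint, and each has probability at least $(S/B)\min\{p_1,p_2\}^{2w}\ge c/B$. By the Markov property, they induce the same law of $z$ outside the window.

For $k-w<i\le k$, pair $\mathcal A_i$ with $\mathcal A_{i+w}$. The two events disagree about $z_k$. Given $x$ and the outside support, the two covariances of $d$ are $\Sigma+\Delta$ and $\Sigma$, where $\Delta=\sum_{l=i}^{i+w-1}a_la_l^{\rm T}$ and $\Sigma\succeq\nu L\,\mathrm{Id}$. Their divergence satisfies
$$\mathrm{KL}=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}\Delta)-\ln\det(\mathrm{Id}+\Sigma^{-1}\Delta)\big]\le\frac{\mathcal E_k}{2\nu L},\qquad\mathcal E_k=\sum_{|l-k|\le w}\|a_l\|^2.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Summing over the $w$ pairs gives
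$$\mathrm P\{\hat z_k\ne z_k\}\ge\frac{cw}B\,\mathrm E\,e^{-\mathcal E_k/(2\nu L)}.$$

There are at least $L/2$ such $k$, and admissibility gives $\mathrm E\sum_l\|a_l\|^2\le2LM$. The average of $\mathrm E\,\mathcal E_k$ over these $k$ is therefore at most $12wM\le12L$. Jensen's inequality yields $R\ge c\,e^{-6/\nu}w/B$, as required. ∎
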